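\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Test}{\mathcal E}
\newcommand{\xhat}{\hat x}
\newcommand{\xt}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sat}{sat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Target Detectability and Output Feedback Stabilization\\ of Infinite-Dimensional Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

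\begin{document}
\maketitle

\begin{abstract}
A control system is called dissipative here if two trajectories driven by the same input never move apart.
We prove that a dissipative state-affine system with linear output on a separable reflexive Banach space is globally stabilizable in norm by output feedback if and only if it is locally asymptotically controllable with small inputs and detectable for the zero input.
The same equivalence holds for nonlinear dissipative systems with nonlinear outputs on separable geodesic spaces, provided that the free motion is asymptotically compact. Without compactness, a robust form of detectability is sufficient.
The controller is time-varying and consists of a fixed open-loop signal and an on/off gate.
As an application, the ground state of a generic one-dimensional bilinear Schr\"odinger equation is globally stabilized in $L^2$, up to a phase, from one expectation value.
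Counterexamples show that reflexivity cannot be dropped and that the usual Luenberger loop can fail in a Hilbert space.
When a Lipschitz local state feedback exists and the observer converges for the zero input, we repair this loop for bounded control and observation operators, by an explicit time-invariant controller with initialized auxiliary variables.
\end{abstract}

{\small Keywords: Output feedback, Dissipative systems, Detectability, Distributed parameter systems, Bilinear systems, Strong stability}

\section{Introduction}

Consider a state-affine system
\begin{equation}\label{E:affine}
\dot x=A(u)x+B(u),\qquad y=Cx,
\end{equation}
whose state lies in a Banach space, and which rests at the target $0$ when $u=0$.
We call it \emph{dissipative} if any two solutions driven by the same input satisfy
\begin{equation}\label{E:diss}
|x(t)-x'(t)|\leq|x(0)-x'(0)|,\qquad t\geq0.
\end{equation}
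Schr\"odinger equations, transport equations and vibrating structures have this property.
So do nonlinear systems such as scalar conservation laws.
The question is when the target can be stabilized from the output $y$ alone.

In finite dimension, state feedback stabilizability and uniform observability give semi-global stabilization by output feedback \cite{TP}.
Uniform observability can be relaxed by letting the controller switch or depend on time \cite{Coron,ST,BS,Templates}, or by using a dissipative drift \cite{GK}.
Sacchelli, Brivadis, Andrieu, Serres and Gauthier \cite{Source} showed that it can be removed when \eqref{E:diss} holds for a Euclidean norm.
They need only a locally stabilizing state feedback and \emph{target detectability}, that is, detectability of the pair $(C,A(0))$.
They proposed to reach other systems by embedding them into dissipative ones, and this program leads to infinite-dimensional spaces \cite{Persp}.

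Much less is known there.
Luenberger observers for dissipative bilinear systems converge weakly under persistent inputs \cite{CGKS,XLG}.
Separation principles for particular feedback laws were obtained in \cite{BH97,BH03} under further assumptions.
To our knowledge, no necessary and sufficient condition has been given for stabilization in norm.
The proof in \cite{Source} extracts limit points of bounded trajectories, and this step really fails in infinite dimension.
The input that drives the estimate to the target can carry the estimation error towards directions that the sensor hardly sees, so that the error never decays (Example~\ref{ex:luen}).

We prove that local controllability to the target and target detectability are nevertheless the right conditions.
They are necessary and sufficient for the global stabilization in norm of a dissipative system \eqref{E:affine} on any separable reflexive space, when time-varying switched controllers are allowed.
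No compactness, spectral gap, observability inequality or collocation is assumed.
They are also necessary and sufficient for nonlinear dissipative systems whose free motion is asymptotically compact.
The proof replaces compactness by separability. By \eqref{E:diss}, a point of a countable dense set that is close to the initial state stays close to the true state forever, whatever the controller does.

Section~\ref{sec:main} contains the statement and Section~\ref{sec:proof} the proof.
Applications and counterexamples are collected in Section~\ref{sec:appli}.
An addendum gives an explicit observer-based controller in Hilbert spaces, under stronger hypotheses.

\section{Main result}\label{sec:main}

\subsection{Problem statement}

The state space is a separable metric space $(X,d)$ with a distinguished point $0$.
We write $|x|=d(x,0)$, and $\Ball(a,r)$ for the closed ball.
We assume that every point is joined to $0$ by a geodesic: for all $x\in X$ and $r\in[0,|x|]$, there is $z\in X$ such that
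\begin{equation}\label{E:geod}
|z|=r,\qquad d(x,z)=|x|-r.
\end{equation}
This holds in convex subsets of normed spaces and in complete connected Riemannian manifolds.

Inputs are functions on $\R_+$ with values in a normed space.
They belong to a class that contains $0$ and is stable under time shifts and locally finite concatenations, such as piecewise constant or piecewise continuous functions.
An initial state $x$ and an input $u$ determine a trajectory $\phi(t,x,u)$, $t\geq0$, and an output $y\in L^2_{\rm loc}(\R_+,Y)$, where $Y$ is a Hilbert space.
The system is causal and time-invariant: up to the shift by $s$, the trajectory and the output on $[s,s+T]$ depend only on the state at time $s$ and on the input on $[s,s+T)$.

For the zero input, we denote the trajectory by $S_tx$ and the output by $\Psi x$.
We assume that $S_t0=0$, that $\Psi0=0$, and that $\Psi:X\to L^2_{\rm loc}(\R_+,Y)$ is continuous.
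The norm of $L^2((0,T),Y)$ is written $\|\cdot\|_T$.
This setting allows boundary control and boundary observation.

An \emph{output feedback} is any rule that determines $u$ on $[0,t)$ from $y$ on $[0,t)$, returns $u=0$ as long as $y=0$, and gives a unique closed-loop solution on every time interval from every initial state.
It is \emph{stabilizing} if
\begin{enumerate}[label=(\roman*)]
\item for all $\eps>0$, there is $\rho>0$ such that $|x(0)|\leq\rho$ implies $|x(t)|+|u(t)|\leq\eps$ for all $t\geq0$;
\item for all $x(0)\in X$, $|x(t)|+|u(t)|\to0$ as $t\to+\infty$.
\end{enumerate}

Our controllers have a special form.
A \emph{test} is a pair $(T,\Test)$ with $T\geq1$ and $\Test\subset L^2((0,T),Y)$.
The zero input is applied for a time $T$, and the test is \emph{passed} if the recorded output lies in $\Test$.
A \emph{search} consists of an input $v$ on a bounded interval and of finitely many tests, at least one, placed on disjoint subintervals where $v=0$. We require $v=0$ up to the end of the first test.
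One applies $u=v$ until a test is passed, and $u=0$ for the rest of the interval.
Thus a search can produce only finitely many different inputs.

A \emph{gated law} is an infinite succession of searches. It reads
\[
u(t)=q(t)v(t),\qquad q(t)\in\{0,1\},
\]
where the signal $v$ and the possible switching times are fixed in advance.
The closed loop is well posed, since each switch depends only on earlier outputs and the switching times do not accumulate.

\subsection{Statement of the result}

The first assumption is an open-loop one. It holds as soon as some continuous state feedback vanishing at $0$ is locally asymptotically stabilizing.

\begin{assum}[Local asymptotic controllability]\label{A:ctrl}
For all $\eta>0$, there is $\rho>0$ such that every point of $\Ball(0,\rho)$ can be steered arbitrarily close to $0$ in finite time, with $|x(t)|\leq\eta$ and $|u(t)|\leq\eta$ along the way.
\end{assum}

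\begin{assum}[Dissipativity]\label{A:diss}
For all inputs $u$, all $x,x'\in X$ and all $t\geq0$,
\[
d\big(\phi(t,x,u),\phi(t,x',u)\big)\leq d(x,x').
\]
\end{assum}

\begin{assum}[Target detectability]\label{A:det}
If $\Psi x=0$, then $S_tx\to0$ as $t\to+\infty$.
\end{assum}

\begin{thm}\label{thmain}
If a stabilizing output feedback exists, then Assumptions~\ref{A:ctrl} and~\ref{A:det} hold.
Conversely, let Assumptions~\ref{A:ctrl}, \ref{A:diss} and~\ref{A:det} hold, together with one of the following conditions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X$ is a reflexive Banach space, and the maps $S_t$ and $\Psi$ are linear.
\item The free motion is asymptotically compact: for all $R>0$, there is a compact set $K\subset X$ such that $\sup_{|x|\leq R}d(S_tx,K)\to0$ as $t\to+\infty$.
\item The target is robustly detectable: for all $\eps>0$, there is $\delta>0$ such that every $a\in X$ admits a time $T>0$ for which
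\begin{equation}\label{E:robust}
|S_Ta|\leq\eps\qquad\text{or}\qquad
\inf_{x\in\Ball(a,\delta),\ x'\in\Ball(0,\delta)}\|\Psi x-\Psi x'\|_T>0.
\end{equation}
\end{enumerate}
Then, for all $\bar u>0$, there is a stabilizing gated law with $|u|\leq\bar u$.
It remains stabilizing when started at the beginning of any of its searches.
\end{thm}

\subsection{Discussion on the result}

\begin{rem}[on Assumption~\ref{A:diss}]
Only small inputs are used, so dissipativity is needed only for them.
The norm need not come from an inner product.
For a state-affine system, write $\phi(t,x,u)=\Phi_u(t)x+\phi(t,0,u)$ with $\Phi_u(t)$ linear.
If the operators $\Phi_u(t)$ are uniformly bounded, then $x\mapsto\sup_{t,u}|\Phi_u(t)x|$ is an equivalent norm for which the system is dissipative.
\end{rem}

The other hypotheses and the conclusion are unaffected by this change of norm. Case (a) therefore gives the following statement.

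\begin{cor}\label{cor:affine}
Consider a state-affine system with linear output on a separable reflexive Banach space, such that $\sup_{t,u}\|\Phi_u(t)\|<+\infty$.
It admits a stabilizing output feedback if and only if Assumptions~\ref{A:ctrl} and~\ref{A:det} hold.
\end{cor}

\begin{rem}[on Assumption~\ref{A:det}]
The necessity of this condition is known, see \cite{Sontag} and \cite[Theorem~2.5]{Persp}.
For a partial differential equation, it follows from unique continuation, with no quantitative estimate.
For a nonlinear output, it allows the target to be unobservable.
In (c), only the radius $\delta$ has to be independent of $a$; the time $T$ and the value of the infimum may depend on $a$.
Some condition such as (a), (b) or (c) is needed, by Example~\ref{ex:c0}.
\end{rem}

\begin{rem}[on Theorem~\ref{thmain}]
The finite-dimensional controller of \cite{Source} is continuous and time-invariant, and ours is neither.
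In the generality of Theorem~\ref{thmain}, a controller of that kind need not exist (Example~\ref{ex:nonlin}).
Our law is obtained by an exhaustive search, and we claim no rate of convergence.
Trying candidates until a test is passed is a classical idea of adaptive control \cite{Mart,FB}.
Here the candidates are states. The true state is generally not among them, so the search never ends, and the point is to carry it on without losing stability or convergence.
\end{rem}

\section{Proof}\label{sec:proof}

Suppose first that a stabilizing output feedback exists.
The closed-loop inputs give Assumption~\ref{A:ctrl}.
If $\Psi x=0$, then $t\mapsto S_tx$ with $u=0$ is the closed-loop solution issued from $x$, and it converges to $0$. This is Assumption~\ref{A:det}.

For the rest of the section, let Assumptions~\ref{A:ctrl}, \ref{A:diss} and~\ref{A:det} hold.
We often use that $|x(t)|$ is non-increasing while $u=0$, which follows from dissipativity and $S_t0=0$.

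\subsection{Every state can be steered to the target}

The first lemma is an open-loop form of the local-to-global principle of \cite{Source,Weakly}.

\begin{lem}\label{lem:steer}
For all $x\in X$ and $\eta>0$, there are an input $u$ and a time $T$ such that $|u|\leq\eta$, $|\phi(t,x,u)|\leq|x|+\eta$ on $[0,T]$, and $|\phi(T,x,u)|\leq\eta$.
\end{lem}

\begin{proof}
Take $\rho\leq\eta$ as in Assumption~\ref{A:ctrl}.
If $|x|\leq\eta$, the zero input works.
Otherwise, let $z$ be given by \eqref{E:geod} with $r=\rho$, and steer $z$ to $\Ball(0,\rho/2)$ as in Assumption~\ref{A:ctrl}.
Under the same input, the trajectory of $x$ stays within $|x|-\rho$ of that of $z$.
Hence it remains in $\Ball(0,|x|+\eta)$ and ends in $\Ball(0,|x|-\rho/2)$.
Finitely many such steps lead to $\Ball(0,\eta)$.
\end{proof}

\subsection{The target can be recognized}

\begin{lem}\label{lem:refl}
Condition \textup{(a)} implies condition \textup{(c)}.
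\end{lem}

\begin{proof}
Let $\delta=\eps/3$, and suppose that \eqref{E:robust} fails for some $a$ and all $T$.
Then there are $x_n\in\Ball(a,\delta)$ and $x_n'\in\Ball(0,\delta)$ such that $\|\Psi(x_n-x_n')\|_n\leq1/n$.
Along a subsequence, they converge weakly to $x\in\Ball(a,\delta)$ and $x'\in\Ball(0,\delta)$.
For each $T$, the continuous seminorm $\|\Psi\cdot\|_T$ is weakly lower semicontinuous, so $\Psi(x-x')=0$.
By Assumption~\ref{A:det}, $S_t(x-x')\to0$.
Hence $\lim|S_ta|\leq|a-x|+|x'|\leq2\delta<\eps$, a contradiction.
\end{proof}

Let $0<\delta\leq\eps\leq1$. A test $(T,\Test)$ is \emph{adapted} to a finite set $F\subset X$ if
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item every initial state $x$ with $|x|\leq\delta$ passes it;
\item every initial state $x$ with $d(x,F)\leq\delta$ that passes it satisfies $|S_Tx|\leq2\eps$.
\end{enumerate}
For $R\in(0,+\infty]$, the triple $(\eps,\delta,R)$ is \emph{testable} if every finite subset of $\Ball(0,2R+1)$ has an adapted test.
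This property persists when $\delta$ or $R$ is decreased.

\begin{lem}\label{lem:test}
Let $\eps\in(0,1]$.
Under \textup{(c)}, there is $\delta$ such that $(\eps,\delta,+\infty)$ is testable.
Under \textup{(b)}, for all finite $R$, there is $\delta$ such that $(\eps,\delta,R)$ is testable.
\end{lem}

\begin{proof}
Assume (c), take the corresponding $\delta\leq\eps$, and let $F$ be finite.
Both alternatives in \eqref{E:robust} persist when $T$ increases, so a single $T\geq1$ serves all $a\in F$.
Let $m>0$ be a lower bound of those infima in \eqref{E:robust}, $a\in F$, that are positive.
Let $\Test$ be the set of signals at distance at most $m/2$ from $\Psi(\Ball(0,\delta))$ for $\|\cdot\|_T$.
Then (T1) holds.
If $a\in F$ and $x\in\Ball(a,\delta)$ passes the test, the second alternative fails for $a$.
Hence $|S_Ta|\leq\eps$ and $|S_Tx|\leq\eps+\delta$. This is (T2).

Assume (b). We claim that there are $T\geq1$ and $m>0$ such that
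\[
|x|\leq2R+2\quad\text{and}\quad\|\Psi x\|_T\leq m\qquad\Longrightarrow\qquad|S_Tx|\leq\eps.
\]
Otherwise, there is a bounded sequence $(x_n)$ with $\|\Psi x_n\|_{2n}\leq1/n$ and $|S_{2n}x_n|>\eps$.
By (b), a subsequence of $(S_nx_n)$ converges to some $x_*$.
For $n\geq T$, we have $\|\Psi S_nx_n\|_T\leq1/n$ and $|S_TS_nx_n|>\eps$.
In the limit, $\Psi x_*=0$ and $|S_Tx_*|\geq\eps$ for all $T$, which contradicts Assumption~\ref{A:det}.
Now set $\Test=\{y\mid\|y\|_T\leq m\}$.
The claim gives (T2), and the continuity of $\Psi$ at $0$ gives (T1) for small $\delta$.
\end{proof}

\begin{rem}
The points of $F$ can also be treated one after another, on consecutive time windows.
In case (a), each window has to separate two convex sets of outputs at positive distance. By the Hahn--Banach theorem, one inequality $\int\langle w(t),y(t)\rangle\diff t\leq c$ does this.
Apart from its clock and its precomputed signals, the controller then stores one real number and two bits.
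\end{rem}

\subsection{A finite set can be searched}

\begin{lem}\label{lem:search}
Let $(\eps,\delta,R)$ be testable, let $F\subset\Ball(0,R)$ be finite and non-empty, and let $\eta>0$.
There is a search with $|v|\leq\eta$ that has the following properties, where $x_0$ is the state at its beginning.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3em]
\item If $|x_0|\leq\delta$, then $u\equiv0$.
\item If $d(x_0,F)\leq\delta/2$, then $|x(t)|\leq4|x_0|+3\delta$ throughout, and $|x|\leq2\eps$ at the end.
\item In all cases, $|x(t)|\leq|x_0|+3R+\delta$ throughout.
\end{enumerate}
\end{lem}

\begin{proof}
Write $F=\{a_1,\dots,a_N\}$, ordered so that $r_i=|a_i|$ is non-decreasing.
We construct $v$ on consecutive intervals $I_1,J_1,\dots,I_N,J_N$.
Set $a_j(t)=\phi(t,a_j,v)$ and $o(t)=\phi(t,0,v)$, so that $d(a_j(t),o(t))\leq r_j$.
On $I_i$, let $v=0$, and place a test adapted to the $N$ points $a_j(t)$ taken at the beginning of $I_i$.
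On $J_i$, let $v$ steer the current point $a_i(t)$ as in Lemma~\ref{lem:steer}, with $\min\{\eta,\delta/2\}$ in place of $\eta$.

We have $|o(t)|\leq r_i+\delta/2$ on $I_i$.
Indeed, $o=0$ on $I_1$, and for $i>1$ we have $|a_{i-1}(t)|\leq\delta/2$ at the end of $J_{i-1}$.
Hence all the points $a_j(t)$ lie in $\Ball(0,2R+1)$ at the beginning of $I_i$, and the required test exists.
Moreover, $|a_i(t)|\leq2r_i+\delta/2$ at the beginning of $J_i$.
On $J_i$ we thus have $|a_i(t)|\leq2r_i+\delta$ and $|o(t)|\leq3r_i+\delta$.

As long as $u=v$, we have $d(x(t),o(t))\leq|x_0|$, and $|x(t)|$ does not increase afterwards.
Therefore, if $u=0$ after $J_i$, then
\begin{equation}\label{E:excursion}
|x(t)|\leq|x_0|+3r_i+\delta\quad\text{throughout the search.}
\end{equation}
Taking $i=N$ gives (S3). Property (S1) follows from (T1) on $I_1$.

Finally, let $d(x_0,a_j)\leq\delta/2$.
As long as $u=v$, we have $d(x(t),a_j(t))\leq\delta/2$.
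If one of the tests on $I_1,\dots,I_j$ is passed, then (T2) gives $|x|\leq2\eps$ at the end of the first such test.
Otherwise, $|x|\leq\delta$ at the end of $J_j$, and the next test, if any, is passed.
In both cases, $u=0$ after $J_j$ and the search ends with $|x|\leq2\eps$.
Since $r_j\leq|x_0|+\delta/2$, \eqref{E:excursion} completes the proof of (S2).
\end{proof}

\subsection{The closed loop is asymptotically stable}

Set $\eps_\ell=2^{-\ell}$ for $\ell\geq1$.

\begin{proof}[Proof of Theorem~\ref{thmain} in cases \textup{(a)} and \textup{(c)}]
By Lemmas~\ref{lem:refl} and~\ref{lem:test}, there is a non-increasing sequence $(\delta_\ell)$ such that each $(\eps_\ell,\delta_\ell,+\infty)$ is testable.
Set $R_1=+\infty$, and $R_\ell=3\eps_{\ell-1}$ for $\ell\geq2$.
The controller does not know how well its candidates approximate the state. It therefore runs through all the precisions, and confines the fine searches to small balls.
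Its $n$-th \emph{round} consists of $n$ searches, of \emph{levels} $\ell=1,\dots,n$ in this order.

Number all the searches consecutively, and let $t_k$ be the time at which the $k$-th one begins.
Fix a dense sequence $(\xi_j)$ in $X$ with $\xi_1=0$, and suppose that the first $k-1$ searches are defined.
Let $G_k$ be the set of points reached at time $t_k$ by starting from some $\xi_j$, $j\leq k$, at some time $t_i$, $i\leq k$, and applying in each intermediate search any of the inputs that it can produce.
This set is finite and contains $0$.
If the $k$-th search has level $\ell$, we define it by Lemma~\ref{lem:search} with
\[
(\eps,\delta,R)=(\eps_\ell,\delta_\ell,R_\ell),\qquad F=G_k\cap\Ball(0,R_\ell),\qquad\eta=\bar u\eps_\ell.
\]
By (T1), this gated law returns $u=0$ as long as $y=0$.

Consider a closed-loop trajectory started from $x_0$ at some time $t_i$.
Its input is among those used to define $G_k$. By dissipativity, for all $k\geq i$,
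\begin{equation}\label{E:mu}
d(x(t_k),G_k)\leq\mu_k:=\min_{j\leq k}d(x_0,\xi_j).
\end{equation}
The sequence $(\mu_k)$ is non-increasing, is bounded by $|x_0|$, and tends to $0$.

By (S3), a search of level $\ell\geq2$ increases $|x|$ by at most $10\eps_{\ell-1}$.
Hence, for all $L\geq1$,
\begin{equation}\label{E:fine}
\text{within one round, the searches of level $>L$ increase $|x|$ by at most $20\eps_L$ in total.}
\end{equation}
We deduce two facts.

\smallskip
\noindent\emph{Fact 1. If $|x|\leq\delta_M$ at the beginning of a search, then $|x|\leq21\eps_M$ and $|u|\leq\bar u\eps_M$ until the end of the current round.}
Indeed, the searches of level at most $M$ give $u=0$ by (S1), and \eqref{E:fine} applies to the others.

\smallskip
\noindent\emph{Fact 2. If $n\geq L$ and round $n$ begins at a time $t_k\geq t_i$ with $\mu_k\leq\delta_L/2$, then it ends with $|x|\leq22\eps_L$.}
We check that, for $\ell\leq L$, the search of level $\ell$ ends with $|x|\leq2\eps_\ell$.
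By \eqref{E:mu}, it begins within $\delta_\ell/2$ of a point $a$ of the corresponding set $G_{k+\ell-1}$.
If $\ell=1$, then $a\in F$ because $R_1=+\infty$.
If $\ell>1$, then $|a|\leq2\eps_{\ell-1}+\delta_\ell/2\leq R_\ell$ by induction, and again $a\in F$.
So (S2) applies. We conclude by \eqref{E:fine}.

\smallskip
Now fix $M$, and choose $L$ such that $22\eps_L\leq\delta_M$.
Since $\mu_k\to0$, Fact~2 shows that all sufficiently late rounds end with $|x|\leq\delta_M$.
By Fact~1, $|x(t)|\leq21\eps_M$ and $|u(t)|\leq\bar u\eps_M$ for all large $t$.
As $M$ is arbitrary, this proves convergence.

Suppose moreover that $|x_0|\leq\delta_L/2$.
The rounds $n<L$ give $u=0$.
The first round with $n\geq L$ that the trajectory meets, which may be incomplete, ends with $|x|\leq21\eps_L$ by Fact~1.
All later rounds end with $|x|\leq22\eps_L$ by Fact~2.
Hence $|x|\leq\delta_M$ at time $t_i$ and at the beginning of every later round.
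By Fact~1, $|x(t)|\leq21\eps_M$ and $|u(t)|\leq\bar u\eps_M$ for all $t\geq t_i$. This proves stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain} in case \textup{(b)}]
Set $R_n=5^n$. By Lemma~\ref{lem:test}, there is a non-increasing sequence $(\delta_n)$ such that each $(\eps_n,\delta_n,R_n)$ is testable.
By (b), for a large enough $\tau_n$, the set $S_{\tau_n}\Ball(0,R_n)$ is covered by finitely many balls of radius $\delta_n/4$.
Hence it has a finite $\delta_n/2$-dense subset $F_n$, which lies in $\Ball(0,R_n)$.
The $n$-th search begins at time $t_n$ with a pause of length $\tau_n$. It continues as in Lemma~\ref{lem:search}, for $(\eps_n,\delta_n,R_n)$, $F_n$ and $\eta=\bar u\eps_n$.

Whichever search we start from, (S3) gives $|x(t_n)|\leq|x_0|+\frac34 5^n+n$, which is at most $R_n$ for large $n$.
Whenever $|x(t_n)|\leq R_n$, (S2) gives
\[
|x(t_{n+1})|\leq2\eps_n,\qquad|x(t)|\leq4|x(t_n)|+3\delta_n\quad\text{on }[t_n,t_{n+1}].
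\]
Hence $|x(t)|+|u(t)|\to0$.
If $|x_0|\leq\delta_M$, the searches $n\leq M$ give $u=0$, and all the others begin with $|x|\leq2\eps_M$.
Then $|x|\leq11\eps_M$ and $|u|\leq\bar u\eps_M$ at all times.
\end{proof}

\section{Examples and applications}\label{sec:appli}

In the first two examples, Assumption~\ref{A:ctrl} is checked with small resonant inputs, as in \cite{Chambrion}.

\begin{rem}[Averaging]\label{rem:avg}
On a Hilbert space, let $M(t)$ be a bounded strongly continuous family of operators with strong time average $\bar M$. Let $g(t)$ be a bounded continuous family of vectors with time average $\bar g$.
Let $\dot\chi=\eta(M(t)\chi+g(t))$ and $\bar\chi'=\bar M\bar\chi+\bar g$, with the same initial value.
Then $\chi(s/\eta)\to\bar\chi(s)$ as $\eta\to0$, uniformly for bounded $s$.
Indeed, approximating $\bar\chi$ by step functions shows that
\[
\int_0^s\Big(\big(M(\sigma/\eta)-\bar M\big)\bar\chi(\sigma)+g(\sigma/\eta)-\bar g\Big)\diff\sigma\longrightarrow0
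\]
uniformly for bounded $s$, and Gr\"onwall's lemma applies.
\end{rem}

\begin{exmp}[Infinitely many oscillators]
On $X=\ell^2(\C)$, with canonical basis $(e_k)$, consider
\[
\dot x=i\Omega x+u(Nx+b),\qquad y=\operatorname{Re}\sum_kc_kx_k,\qquad u\in\R.
\]
Here $\Omega=\operatorname{diag}(\omega_k)$ with distinct $\omega_k>0$, and $b,c\in\ell^2$ have no zero entry.
The operator $N$ is bounded and skew-adjoint, and $N_{jl}=0$ whenever $|\omega_j-\omega_l|$ is one of the $\omega_k$.
For $N=iI$, this is an infinite family of oscillators of the type considered in \cite{Source}, sharing one input and one output.

The system is dissipative.
The free output is almost periodic, with coefficient $c_kx_k(0)/2$ at the frequency $\omega_k$. This gives Assumption~\ref{A:det}.
Take $u=\eta\cos(\omega_kt+\theta)$ and $\chi=e^{-i\Omega t}x$.
The averaged equation is $\bar\chi'=\frac12e^{i\theta}b_ke_k$.
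For a suitable $\theta$, it moves the $k$-th coordinate straight to $0$ and fixes the others.
Doing this for $k=1,\dots,n$, with $n$ large and $\eta$ small, gives Assumption~\ref{A:ctrl}.
So Theorem~\ref{thmain}(a) applies.
No relation between $b$ and $c$ is needed, and the frequencies may be dense in $\R_+$.
\end{exmp}

\begin{exmp}[Schr\"odinger equation]
Let $V,W,Q\in L^\infty((0,1),\R)$, and let $H=-\partial_s^2+V$ with Dirichlet conditions.
Denote its eigenvalues by $E_1<E_2<\cdots$ and its real normalized eigenfunctions by $\varphi_k$.
Set $W_{jk}=\int W\varphi_j\varphi_k$ and $Q_{jk}=\int Q\varphi_j\varphi_k$. Consider
\begin{equation}\label{E:schr}
i\partial_t\psi=(H+u(t)W)\psi,\qquad y=\int_0^1Q|\psi|^2\diff s-Q_{11}.
\end{equation}
The output is an expectation value, read without back-action.
The state space consists of the unit vectors of $L^2$ modulo a phase, with $d(\psi,\psi')=\arccos|\langle\psi,\psi'\rangle|$. The target is the ground state $\varphi_1$.
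This space satisfies \eqref{E:geod}, and the flow is isometric.
Practical and semi-global weak stabilization by \emph{state} feedback were obtained in \cite{BM,BN}.
\end{exmp}

\begin{cor}\label{cor:schr}
Assume that the differences $E_j-E_k$, $j\neq k$, are pairwise distinct, that $W_{1k}\neq0$ for $k\geq2$, that $Q_{jk}\neq0$ for $j\neq k$, and that $\gamma=\inf_{k\geq2}|Q_{kk}-Q_{11}|>0$.
Then \eqref{E:schr} admits a stabilizing gated law with arbitrarily small inputs.
In particular, every normalized initial state converges to $\varphi_1$ in $L^2$, up to a phase.
\end{cor}

These hypotheses are generic in the sense of Baire.
For generic $V$, the eigenvalues are rationally independent \cite{MS}.
For fixed $V$, we have $Q_{kk}\to\int Q$, so the other conditions exclude countably many closed hyperplanes of pairs $(W,Q)$.

\begin{proof}
Take $u=\eta\cos((E_k-E_1)t+\theta)$ with $k\geq2$, and write $e^{iHt}\psi=\sum c_j\varphi_j$.
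Since the differences are distinct, the averaged equations are
\[
c_1'=-\tfrac i2W_{1k}e^{i\theta}c_k,\qquad c_k'=-\tfrac i2W_{1k}e^{-i\theta}c_1,\qquad c_j'=0\quad(j\neq1,k).
\]
For a suitable $\theta$, $|c_1|$ increases until $c_k=0$.
Doing this for $k=2,\dots,n$ brings the state arbitrarily close to the target, with arbitrarily small input and overshoot.
This gives Assumption~\ref{A:ctrl}.

It remains to check (c), which implies Assumption~\ref{A:det}.
For an initial state $\psi=\sum c_j\varphi_j$, the free output extends to an almost periodic function on $\R$, with frequencies in $\Lambda=\{E_j-E_k\mid j,k\geq1\}$.
Its coefficient at $E_j-E_k$ is $\bar c_jc_kQ_{jk}$ for $j\neq k$, and its mean is $m(\psi)=\sum|c_k|^2Q_{kk}-Q_{11}$.
Since $E_k=\pi^2k^2+O(1)$, the set $\Lambda$ is locally finite.

Suppose that the infimum in \eqref{E:robust} vanishes for all $T$, for some $a$ and $\delta$.
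Choose $\psi_n\in\Ball(a,\delta)$ and $\psi_n'\in\Ball(\varphi_1,\delta)$ such that the difference $y_n$ of their free outputs satisfies $\|y_n\|_n\leq1/n$.
Given $\nu\in\Lambda$, take a Schwartz function $w$ such that $\int w(t)e^{i\nu't}\diff t$ equals $1$ for $\nu'=\nu$ and $0$ for the other $\nu'\in\Lambda$.
The coefficient of $y_n$ at $\nu$ has modulus
\[
\Big|\int_\R w(t-n/2)\,y_n(t)\diff t\Big|\leq\frac{\|w\|_{L^2}}n+2\|Q\|_\infty\int_{|t|>n/2}|w(t)|\diff t\longrightarrow0.
\]
Let $O(\psi)=(\bar c_jc_k)_{j\neq k}\in\ell^2$.
We have shown that $O(\psi_n)-O(\psi_n')\to0$ entrywise, and that $m(\psi_n)-m(\psi_n')\to0$.

The map $O$ is $2$-Lipschitz and $O(\varphi_1)=0$, so Fatou's lemma gives $\|O(a)\|\leq4\delta$.
With $p_k=|\langle a,\varphi_k\rangle|^2$, we have $\|O(a)\|^2=1-\sum p_k^2\geq1-\max p_k$.
Hence $\sin d(a,\varphi_k)\leq4\delta$ for some $k$, and $d(a,\varphi_k)\leq7\delta$.
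The map $m$ is $2\|Q\|_\infty$-Lipschitz, so $|Q_{kk}-Q_{11}|\leq18\|Q\|_\infty\delta$.
If $18\|Q\|_\infty\delta<\gamma$ and $7\delta\leq\eps$, then $k=1$, and the first alternative in \eqref{E:robust} holds.
\end{proof}

\begin{exmp}[Nonlinear systems]\label{ex:nonlin}
Condition (b) is automatic when closed balls are compact.
Thus the weakly contractive systems of \cite{Weakly}, with any continuous output, admit a stabilizing output feedback if and only if Assumptions~\ref{A:ctrl} and~\ref{A:det} hold.
This covers $\dot x=Ax+bu$, $y=|x|^2$, with $A$ skew-symmetric and $(A,b)$ controllable.
When $A$ is singular, no continuous time-invariant finite-dimensional controller stabilizes this system, even locally \cite[Theorem~3.1]{Persp}.

Condition (b) also covers equations with shocks. On $X=L^1(\R/\mathbb Z)$, consider the entropy solutions of
\[
\partial_tw+\partial_s(w^2/2)=u(t)b(s),\qquad y=h(w),
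\]
where $b$ is smooth and $\int b\neq0$. Let $h$ be continuous, and suppose that $0$ is the only constant function at which it vanishes.
The system is dissipative \cite{Crandall}.
Oleinik's inequality $\partial_sS_tw\leq1/t$ gives $\|S_tw-\int w\|_\infty\leq1/t$, hence (b) and Assumption~\ref{A:det}.
For Assumption~\ref{A:ctrl}, cancel the mean with a constant input on $[0,1]$, and then wait.
\end{exmp}

\begin{exmp}[Reflexivity cannot be dropped]\label{ex:c0}
Let $C_0$ be the space of continuous complex functions on $\R_+$ that vanish at infinity.
On $\ell^2(\C)\times C_0$, with the maximum of the two norms, consider the linear system
\[
\dot x_k=ikx_k+2^{-k}u\quad(k\geq1),\qquad\partial_tw=\partial_sw,\qquad y=\sum_k2^{-k}x_k+w(t,0),
\]
with $u\in\C$. It is dissipative, and $w\to0$ for every input.
The feedback $u=-\sum2^{-k}x_k$ gives $\frac{\diff}{\diff t}|x|^2=-2|u|^2$. The generator of the $x$-equation has compact resolvent, so $x\to0$ by LaSalle's principle.
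This gives Assumption~\ref{A:ctrl}.
If the free output vanishes, then the periodic function $\sum2^{-k}x_k(0)e^{ikt}$ tends to $0$. Hence $x(0)=0$, and Assumption~\ref{A:det} holds.

Suppose that a stabilizing output feedback exists.
Let $\rho$ correspond to $\eps=1/3$ in (i), and take $k$ with $2^{-k}\leq\rho$.
The closed-loop solution issued from $(e_k,0)$ satisfies $|x(T)|\leq1/3$ for some $T$.
Choose $w_0\in C_0$ of norm $2^{-k}$, equal to $2^{-k}e^{iks}$ on $[0,T]$.
Under any common input, the initial states $(e_k,0)$ and $(0,w_0)$ give the same output on $[0,T]$.
So they receive the same closed-loop input on $[0,T)$.
By stability, the solution $(x',w')$ issued from $(0,w_0)$ satisfies $|x'(T)|\leq1/3$.
But $x(T)-x'(T)=e^{ikT}e_k$ has norm $1$, a contradiction.

If $C_0$ is replaced by $L^2(\R_+)$, Theorem~\ref{thmain}(a) applies. It gives a law that stabilizes the oscillators under every square-integrable measurement noise.
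\end{exmp}

\begin{exmp}[Failure of the Luenberger loop]\label{ex:luen}
On $X=\R\times L^2((0,1),\C)$, with $\omega$ the variable in $(0,1)$, consider the dissipative system
\[
\dot x_1=u_1,\qquad\dot x_2=-Dx_2+iu_2\,\omega x_2,\qquad y=x_1,
\]
where $D$ multiplies $g_j=e^{2\pi ij\omega}$ by $e^{-|j|}$, $j\in\mathbb Z$.
Since $e^{-tD}\to0$ strongly, the target is detectable, and the Luenberger observer converges for $u=0$.
The state feedback
\[
\lambda(x)=\big(-x_1^3,\ \max\{|x_1|-|x_2|,0\}\big)
\]
is globally asymptotically stabilizing.
Indeed, $|x_1|$ and $|x_2|$ are non-increasing and $x_1\to0$. If $|x_2|$ had a positive limit, then $u_2$ would eventually vanish, which would force $x_2\to0$.

Now let $u=\lambda(\xhat)$, where $\xhat$ follows a copy of the system plus any correction that vanishes with $\xhat_1-y$.
Both controllers of \cite{Source} have this form.
Fix $w\in C_c^\infty(0,1)$ of norm $1$, and set $w_s=e^{is\omega}w$.
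We have $|\langle w_s,g_j\rangle|=O((1+|s-2\pi j|)^{-3})$, so there is $c$ such that $|Dw_s|\leq cs^{-3}$ for $s>0$.
Given $s_0>2c$, start from
\[
\xhat(0)=(1/s_0,\,0),\qquad x(0)=(1/s_0,\,w_{s_0}/s_0).
\]
Then $\xhat_1=x_1$ and $\xhat_2=0$ at all times.
With $s(t)=(s_0^2+2t)^{1/2}$, we get $u_2=x_1=1/s=\dot s$. Duhamel's formula gives
\[
|s_0x_2(t)-w_{s(t)}|\leq\int_0^{\infty}|Dw_{s(\tau)}|\diff\tau\leq\int_{s_0}^\infty cs^{-2}\diff s<\frac12.
\]
Hence $x_2\not\to0$, although the initial conditions are arbitrarily small for large $s_0$.
The closed loop is not even locally attractive, whatever the observer gain.
Both Theorem~\ref{thmain} and Theorem~\ref{thobs} below apply to this system.
\end{exmp}

\section{Conclusion}

Local asymptotic controllability and target detectability characterize global output feedback stabilizability in two classes of dissipative systems: state-affine systems with linear output on separable reflexive spaces, and nonlinear systems with asymptotically compact free motion.
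Outside these classes they may be insufficient, and robust detectability restores the conclusion.
An exact condition for all dissipative systems remains to be found, as do convergence rates for regular initial data.

\section{Addendum: An explicit observer-based controller}

Let $X$ and $Y$ be real separable Hilbert spaces, and consider
\begin{equation}\label{E:hilbert}
\dot x=f(x,u):=Ax+N(u)x+B(u),\qquad y=Cx,\qquad u\in\R^m.
\end{equation}
Here $A$ generates a contraction semigroup and $C$ is bounded.
The maps $N:\R^m\to\mathcal L(X)$ and $B:\R^m\to X$ are locally Lipschitz and vanish at $0$.
We assume the following counterparts of the hypotheses of \cite{Source}.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item There is $\lambda:X\to\R^m$, Lipschitz near $0$ with $\lambda(0)=0$, such that $0$ is Lyapunov stable and locally attractive in norm for $\dot z=f(z,\lambda(z))$.
\item The operator $A+N(u)$ is dissipative for all $u$.
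\item For a given $\alpha>0$, $e^{t(A-\alpha C^*C)}x\to0$ for all $x\in X$.
\end{enumerate}
When $A$ has compact resolvent, LaSalle's principle shows that (H3) is equivalent to Assumption~\ref{A:det}, for every $\alpha>0$.

After composing $\lambda$ with the projection onto a small ball, we may assume that it is bounded and globally Lipschitz.
Fix $L$ such that $\|N(\lambda(z))\|+|B(\lambda(z))|\leq L|z|$ on $X$.
By (H1), there are $\rho>0$ and a non-decreasing function $\beta$, with $\beta(s)\to0$ as $s\to0$, such that every solution of $\dot z=f(z,\lambda(z))$ with $|z(0)|\leq\rho$ tends to $0$ and satisfies $|z(t)|\leq\beta(|z(0)|)$.
Set
\[
r=\tfrac12\min\{1,\rho e^{-L}\},\qquad b_n=\beta(e^{-7n}),
\]
and fix $n_0$ such that $e^{-7n_0}\leq\rho$ and $e^{2L}b_{n_0}\leq r$.
Let $p$, $k$ and $g$ be the $7$-periodic functions given on $[0,7]$ by
\begin{gather*}
p(\theta)=(2-|4\theta-2|)_+,\qquad k(\theta)=\min\{1,(2-|\theta-5|)_+\},\\
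g(\theta)=\min\{1,|\theta-2|,|\theta-5|\}.
\end{gather*}
Let $\sat$ be the projection onto the unit ball of $X$. The controller is $u=\lambda(z)$, with
\begin{equation}\label{E:ctrl}
\left\{
\begin{aligned}
\dot{\xhat}&=f(\xhat,u)-\alpha C^*(C\xhat-y),\\
\dot\Gamma&=(A+N(u)-\alpha C^*C)\Gamma,\\
\dot z&=f(z,u)+r\,p(\theta)\sat(\xhat-z)-(L+1)k(\theta)z,\\
\dot\theta&=\max\big\{g(\theta),\ 1-e^\theta\big(|z|+k(\theta)\|\Gamma\|_{\rm HS}\big)\big\},
\end{aligned}
\right.
\end{equation}
where $\Gamma$ is a Hilbert--Schmidt operator on $X$.
In each period of the counter $\theta$, a small part of the estimate is loaded into $z$ and removed by the feedback $\lambda$.
The input is then damped out until $\Gamma$ shows that the observer has made progress.
This wait is what the loop of Example~\ref{ex:luen} lacks.

\begin{thm}\label{thobs}
Assume \textup{(H1)}, \textup{(H2)} and \textup{(H3)}.
Fix $z(0)=0$, $\theta(0)=7n_0$, and a Hilbert--Schmidt operator $\Gamma(0)$ with dense range.
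For all $x(0),\xhat(0)\in X$, the closed loop \eqref{E:hilbert}--\eqref{E:ctrl} has a unique global mild solution, along which $x$, $\xhat$, $z$, $\Gamma$ and $e^{-\theta}$ tend to $0$ in norm.
Moreover, $\sup_{t\geq0}(|x|+|\xhat|+|z|)\to0$ as $(x(0),\xhat(0))\to0$.
\end{thm}

\begin{proof}
The closed loop is a semilinear equation whose nonlinear part is Lipschitz on bounded sets and has linear growth.
Solutions are therefore global and unique, and depend continuously on the initial data.

Let $\Phi(t,s)$ be the evolution family of $A+N(u(t))-\alpha C^*C$.
It is contractive by (H2), as one sees by approximating $u$ with step functions. The same holds without the term $\alpha C^*C$.
Set $\xt=\xhat-x$ and $w=x-z$.
Then $\xt(t)=\Phi(t,0)\xt(0)$ and $\Gamma(t)=\Phi(t,0)\Gamma(0)$.
Since $\xhat-z=w+\xt$ and $\sat$ is $1$-Lipschitz, Duhamel's formula gives the following bounds on upper right derivatives:
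\begin{align}
D^+|z|&\leq L|z|+r\,p(\theta)\min\{1,|w+\xt|\}-(L+1)k(\theta)|z|,\label{E:z}\\
D^+|w|&\leq-r\,p(\theta)\min\{1,|w|\}+r\,p(\theta)|\xt|+(L+1)k(\theta)|z|.\label{E:w}
\end{align}
Note that $g(\theta)\leq\dot\theta\leq1$.
If $\theta$ crosses a zero of $g$, then at the last instant at which it takes this value,
\begin{equation}\label{E:gate}
|z|+k(\theta)\|\Gamma\|_{\rm HS}\leq e^{-\theta}.
\end{equation}
Otherwise $\dot\theta=g(\theta)$ near that instant, and $\theta$ would remain constant by uniqueness.

\medskip
\noindent\textbf{Step 1: every period is completed.}
Suppose that $\theta(T_n)=7n$ and $|z(T_n)|\leq r$ at some time $T_n$. This holds for $n=n_0$. Set $\vartheta=\theta-7n$.

The interval $\vartheta\in[0,1]$ is crossed in unit time, and $\int_0^1p=1$. By \eqref{E:z}, $|z|\leq2re^L\leq\rho$ there.

For $\vartheta\in[1,3]$, we have $p=k=0$ and $\dot z=f(z,\lambda(z))$.
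If $\vartheta$ stayed in this interval, then $z\to0$ and $\dot\theta\to1$, which is absurd.
So $\vartheta$ crosses $2$, and \eqref{E:gate} yields $|z|\leq b_n$ when $\vartheta=3$.

The interval $[3,4]$ is crossed in unit time, with $|z|\leq e^Lb_n$.

For $\vartheta\in[4,6]$, we have $D^+|z|\leq-|z|$.
If $\vartheta$ stayed in this interval, then $\|N(u)\|$ would be integrable. For all $\xi\in X$ and $t\geq s$,
\[
|\Phi(t,0)\xi|\leq\big|e^{(t-s)(A-\alpha C^*C)}\Phi(s,0)\xi\big|+|\xi|\int_s^\infty\|N(u(\tau))\|\diff\tau.
\]
By (H3), $\Phi(t,0)\xi$ would tend to $0$, and so would $\|\Gamma\|_{\rm HS}$ by dominated convergence.
Again $\dot\theta\to1$, which is absurd.

The interval $[6,7]$ is crossed in unit time, with $|z|\leq e^{2L}b_n\leq r$. This completes the induction.
Adding up the last three intervals, we also obtain
\begin{equation}\label{E:dump}
(L+1)\int_{T_n}^{T_{n+1}}k(\theta)|z|\diff t\leq3(L+1)e^{2L}b_n.
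\end{equation}

\medskip
\noindent\textbf{Step 2: the observer converges.}
By \eqref{E:gate} at $\vartheta=5$, we have $\|\Gamma(t)\|_{\rm HS}\leq e^{-7n}$ for $t\geq T_{n+1}$.
So the contractions $\Phi(t,0)$ tend to $0$ on the dense range of $\Gamma(0)$, hence on all of $X$.
In particular, $|\xt|$ decreases to $0$.

\medskip
\noindent\textbf{Step 3: the state converges.}
Set $w_n=|w(T_n)|$ and $\pi_n=|\xt(T_n)|+3(L+1)e^{2L}b_n$, so that $\pi_n\to0$.
On $[T_n,T_n+1]$, let $\zeta$ solve $\dot\zeta=-r\,p(\theta)\min\{1,\zeta\}$ with $\zeta(T_n)=w_n$.
Since $r\leq1/2$, we have $\zeta\geq w_n/2$, hence $\zeta(T_n+1)\leq w_n-\frac r2\min\{1,w_n\}$.
By comparison, \eqref{E:w} gives $|w|\leq\zeta+|\xt(T_n)|$ on this interval. Together with \eqref{E:dump}, this yields
\[
w_{n+1}\leq w_n-\tfrac r2\min\{1,w_n\}+\pi_n,\qquad|w|\leq w_n+\pi_n\quad\text{on }[T_n,T_{n+1}].
\]
Let $\eps\in(0,1]$. Once $\pi_n\leq r\eps/4$, the sequence $(w_n)$ decreases by at least $r\eps/4$ at each step until it enters $[0,\eps]$, and then it stays there.
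Hence $w\to0$.
By \eqref{E:z} and Step~1, on $[T_n,T_{n+1}]$,
\[
|z|\leq\max\Big\{\beta\Big(e^L\big(|z(T_n)|+r\min\{1,w_n+2\pi_n\}\big)\Big),\ e^{2L}b_n\Big\},
\qquad|z(T_{n+1})|\leq e^{2L}b_n.
\]
Thus $z\to0$, and so do $x=w+z$ and $\xhat=x+\xt$.

\medskip
\noindent\textbf{Step 4: stability.}
Let $\eps>0$. By the estimates of Step~3, there are $n$ and $\eps'\in(0,\eps)$, independent of the solution, such that $|w|+|\xt|+|z|\leq\eps'$ at time $T_n$ implies $|w|+|\xt|+|z|\leq\eps$ at all later times.
The solution with $x(0)=\xhat(0)=0$ satisfies $x=\xhat=z=0$, and its counter exceeds $7n$ in finite time.
By continuous dependence, all solutions with $(x(0),\xhat(0))$ small enough satisfy $|w|+|\xt|+|z|\leq\eps'$ on $[0,T_n]$.
\end{proof}

\end{document}
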